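# The Bandwidth of Sine Networks under Fourier ℓ₁-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral approach to generalization measures a 2-layer sine network by its Fourier ℓ₁-norm and its bandwidth. The first quantity is easy to penalize, but it charges all frequencies equally. We ask what bandwidth results when it is the only quantity penalized. For Gaussian inputs and penalty strength λ, we prove that the bandwidth of every stationary point of the population objective exceeds that of the labels by at most $O(\log^{3/2}(1/\lambda))$. The bound is independent of dimension and width, and needs no separation between frequencies. The exponent 3/2 is exact. For an explicit family of fixed bandlimited labels, the global minimizer has bandwidth $(\frac{\sqrt2}{3\pi}+o(1))\log^{3/2}(1/\lambda)$, and no bandlimited labeling gives the global minimizer a larger constant. The optimal network therefore uses frequencies far beyond those that correlate appreciably with the labels. For the empirical objective, we obtain an exponentially long range of bandwidths containing no stationary point.

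## 1 Introduction

Fourier analysis gives a natural way to distinguish structured labels from random ones. The paper *A Spectral Approach to Generalization and Optimization in Neural Networks* (Anonymous), which we call SA, bounds the generalization risk of a function by its Fourier ℓ₁-norm and bandwidth. It then studies when local minima of a sine network inherit both quantities from the labels. Its Theorem 4 assumes a bandlimited input density and hidden frequencies that are isolated from one another. In its experiments the two quantities rise together during training, and the authors suggest regularizing both.

The two quantities are not equally easy to regularize. The Fourier ℓ₁-norm is controlled by an ℓ₁-penalty on the output layer, but that penalty never looks at the hidden frequencies. This leads to our question: *if only the Fourier ℓ₁-norm is penalized, how far outside the band of the labels can the network go?*

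For Gaussian inputs there is an obvious guess. A sinusoid at distance $D$ from the band has correlation at most $e^{-D^2/2}$ with labels of unit Fourier ℓ₁-norm. This falls below the penalty strength λ when $D$ reaches $L\approx\sqrt{2\log(1/\lambda)}$, so one expects the spectrum to end there.

We show that the correct distance is $L^3/(6\pi)$. A neuron can lower the risk by cancelling the errors of other neurons, and such cancellations form a long chain. Every stationary point must end its chain within distance $O(L^3)$. For labels as simple as $3(x^2-2+2\cos x)/x^3$, the global minimizer reaches $(1+o(1))L^3/(6\pi)$. Its outermost neuron has correlation at most $\exp(-c\log^3(1/\lambda))$ with the labels.

## 2 Related work

The closest result on neural networks is Theorem 4 of SA, together with its Gaussian version, Remark 1. Both concern the unpenalized risk under the isolation assumption. Section 8.7 of SA discusses non-isolated frequencies through an approximate calculation. Fourier ℓ₁-type norms entered network theory with Barron (1993).

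At unrestricted width, our objective is the Beurling lasso with a Gaussian kernel (De Castro & Gamboa, 2012; Bredies & Pikkarainen, 2013), a penalized form of the minimal extrapolation problem of Beurling (1938). Azaïs et al. (2015) bound the mass that the Beurling lasso places far from a sparse target. Duval & Peyré (2015), Denoyelle et al. (2017) and De Castro et al. (2021) prove support stability under non-degeneracy conditions. These results concern global minimizers and finitely supported targets. We bound the position of the outermost atom for every compactly supported target and every stationary point. We know of no earlier result of this kind, or of an earlier appearance of the $\log^{3/2}$ law.

It is known that $L^1$-penalties can force compact support in local variational problems (Brezis, 1974; Ozoliņš et al., 2013). Our proofs borrow the reproducing formula of Bargmann (1961), exponential weights in the manner of Agmon (1982), domain variations in the manner of Pohozaev (1965), and the touching arguments used for viscosity solutions (Crandall & Lions, 1983).

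## 3 Preliminaries

### 3.1 Bandlimited labels

We use angular frequencies, so our bandwidths are $2\pi$ times those of SA. A labeling is a real function $Y(x)=\int e^{i\omega\cdot x}\,d\nu(\omega)$ on $\mathbb R^k$, where ν is a compactly supported complex measure. Its Fourier ℓ₁-norm $\|\widehat Y\|_1$ is the total variation $\|\nu\|$. Its bandwidth $\mathcal B(Y)$ is the largest $|\omega|$ in the support of ν.

Throughout, $X\sim\mathcal N(0,I_k)$ and $\|\widehat Y\|_1\le1$. Other Gaussian inputs and other norms reduce to this case by an affine change of variables and a rescaling of λ.

### 3.2 The regularized risk

For a network $f(x)=\sum_{j=1}^d a_j\sin(\omega_j\cdot x+b_j)$, define

$$J=\tfrac12\,\mathbb E\,(Y(X)-f(X))^2+\lambda\|\mathbf a\|_1. \tag{1}$$

A parameter vector is *stationary* if the derivatives of $J$ in $a_j,\omega_j,b_j$ vanish whenever $a_j\ne0$. Every local minimum is stationary. At stationary points $\|\mathbf a\|_1=\|\widehat f\|_1$ (Lemma 1), so the penalty is exactly the Fourier ℓ₁-norm.

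**Remark 1.** No bandwidth bound holds when $\lambda=0$, even for $k=d=1$. Labelings of bandwidth at most 1 are dense in Gaussian $L^2$, because $\xi\mapsto\mathbb E[g(X)e^{i\xi X}]$ is entire for every $g\in L^2$. For any $\Omega>0$, a labeling close enough to $\sin(\Omega x)$ has a local minimum with frequency near Ω. Rescaling the labeling to unit Fourier ℓ₁-norm does not change that frequency.

## 4 A Bandwidth Bound for All Stationary Points

**Theorem 1.** *For every $\varepsilon>0$ there is $\lambda_0(\varepsilon)>0$ with the following property. For $0<\lambda<\lambda_0$ and any $k$, $d$ and $Y$, every stationary point of (1), with objective value $J$, satisfies*

$$\mathcal B(f)\le \mathcal B(Y)+(1+\varepsilon)\,\frac{\sqrt2}{3\pi}\,\log^{3/2}\frac{\max\{J,\lambda\}}{\lambda^2}.$$

*Proof.* See Section 7.3. □

**Corollary 1.** *For $0<\lambda<\lambda_0(\varepsilon)$, every stationary point satisfies $\|\widehat f\|_1\le 1/(4\lambda)$ and*

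$$\mathcal B(f)\le B_\lambda:=\mathcal B(Y)+(1+\varepsilon)\frac{4}{3\pi}\log^{3/2}\frac1\lambda. \tag{2}$$

*If $f$ minimizes (1) over all widths, then $\frac4{3\pi}$ can be replaced by $\frac{\sqrt2}{3\pi}$.*

*Proof.* Lemma 1 gives the norm bound and $J\le1/2$. Discretizing ν shows that the infimum of $J$ over all widths is at most λ. □

Thus one penalty controls both quantities in the generalization bound of SA, with no isolation assumption.

## 5 The Exact Bandwidth of the Global Minimizer

**Theorem 2.** *Let $p$ be a nonincreasing probability density on $[0,1]$ such that $p(1)=0$ and $\sqrt p$ is Lipschitz. In any dimension $k$, let*

$$Y(x)=\int_0^1\sin(\xi x_1)\,p(\xi)\,d\xi .$$

*For each $\lambda>0$, the minimum of (1) over all widths is attained, and all minimizers represent the same function $f_\lambda$. Moreover,*

$$\lim_{\lambda\to0}\ \frac{\mathcal B(f_\lambda)}{\log^{3/2}(1/\lambda)}=\frac{\sqrt2}{3\pi}.$$

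*Proof.* See Section 7.4. □

These labels have bandwidth at most 1 and do not depend on λ. The example in the introduction corresponds to $p(\xi)=3(1-\xi)^2$. Theorem 2 shows that the exponent in Corollary 1 is optimal, as is the constant for global minimizers. We do not know whether the larger constant in (2) is needed for other stationary points.

The following heuristic explains the constant and is not used in the proofs. Outside the band, the neurons near frequency $s$ alternate in sign with spacing $\pi/\ell(s)$. Gaussian smoothing damps such a pattern by $e^{-\ell^2/2}$, so it needs local mass $\lambda e^{\ell^2/2}$ to balance the penalty. Stationarity also requires smoothing to reverse the signs of the pattern. If the mass decays at rate $t=-\ell\ell'$, smoothing shifts the phase by $t\ell/2$. Setting this shift equal to π gives $\ell^2\ell'=-2\pi$. Hence ℓ falls from $L$ to 0 over a distance $L^3/(6\pi)$.

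## 6 Stationary Points of the Empirical Risk

Let $J_n$ be (1) with the expectation replaced by the average over $n$ independent inputs.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every $\varepsilon>0$ and all λ small enough in terms of ε. Suppose that $\Omega\ge B_\lambda$ and*

$$n\ge C\,k\,\lambda^{-4}\log^2(1/\lambda)\,\log(n\Omega).$$

*Then, with probability at least $1-4/n$, every stationary point of $J_n$, of any width, satisfies*

$$\mathcal B(f)\le B_\lambda\qquad\text{or}\qquad\mathcal B(f)>\Omega.$$

*In the first case, its population and empirical squared errors differ by at most $C\lambda^{-2}\sqrt{k\log(nB_\lambda)/n}$.*

*Proof.* See Section 7.5. □

For fixed $k$ and λ, one may take Ω exponential in $n$. An optimizer that converges to a stationary point either reaches exponentially large frequencies or ends within $O(\log^{3/2}(1/\lambda))$ of the band of the labels.

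## References

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.

Anonymous. A spectral approach to generalization and optimization in neural networks. Manuscript under double-blind review.

J.-M. Azaïs, Y. De Castro, and F. Gamboa. Spike detection from inaccurate samplings. *Appl. Comput. Harmon. Anal.*, 2015.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*, 1961.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

A. Beurling. Sur les intégrales de Fourier absolument convergentes et leur application à une transformation fonctionnelle. *Ninth Scandinavian Mathematical Congress*, 1938.

K. Bredies and H. K. Pikkarainen. Inverse problems in spaces of measures. *ESAIM Control Optim. Calc. Var.*, 2013.

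H. Brezis. Solutions with compact support of variational inequalities. *Russian Math. Surveys*, 1974.

M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.*, 1983.

Y. De Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.

Y. De Castro, S. Gadat, C. Marteau, and C. Maugis-Rabusseau. SuperMix: sparse regularization for mixtures. *Ann. Statist.*, 2021.

Q. Denoyelle, V. Duval, and G. Peyré. Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.*, 2017.

V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 2015.

V. Ozoliņš, R. Lai, R. Caflisch, and S. Osher. Compressed modes for variational problems in mathematics and physics. *PNAS*, 2013.

S. I. Pohozaev. Eigenfunctions of the equation Δu + λf(u) = 0. *Soviet Math. Dokl.*, 1965.

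## 7 Appendix

### 7.1 Two identities at stationary points

Write $f(x)=\int e^{i\omega\cdot x}d\mu(\omega)$, where $\mu=\sum_j(c_j\delta_{\omega_j}+\bar c_j\delta_{-\omega_j})$ and $c_j=a_je^{ib_j}/(2i)$. Set $B=\mathcal B(Y)$, $\sigma=\nu-\mu$, and

$$\eta(\omega)=\frac1\lambda\mathbb E\big[(Y-f)e^{-i\omega\cdot X}\big]=\frac1\lambda\int e^{-|\omega-\xi|^2/2}\,d\sigma(\xi).$$

We call μ *δ-stationary* if every atom ω of μ, with phase $e_\omega=\mu(\{\omega\})/|\mu(\{\omega\})|$, satisfies

$$|\eta(\omega)-e_\omega|\le\delta,\qquad|\operatorname{Re}(\bar e_\omega\nabla\eta(\omega))|\le\delta .$$

**Lemma 1.** *At a stationary point, μ is 0-stationary, $\|\mu\|=\|\mathbf a\|_1\le1/(4\lambda)$, and $J\le1/2$. The same holds for $J_n$ if η is defined by the empirical average.*

*Proof.* Let $a_j\neq0$ and $\theta_j=\omega_j\cdot X+b_j$. Stationarity gives

$$\bar c_j\eta(\omega_j)=\frac{a_j}{2\lambda}\mathbb E[(Y-f)(\sin\theta_j+i\cos\theta_j)]=|c_j|,$$

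$$\operatorname{Re}(\bar c_j\nabla\eta(\omega_j))=\frac{a_j}{2\lambda}\mathbb E[(Y-f)X\cos\theta_j]=0 .$$

The conditions at $-\omega_j$ follow from $\eta(-\omega)=\overline{\eta(\omega)}$. All contributions at a common frequency ω have phase $\eta(\omega)$, so $\|\mu\|=\|\mathbf a\|_1$. Summing over $j$ gives $\lambda\|\mathbf a\|_1=\mathbb E[f(Y-f)]\le\frac14$, since $|Y|\le1$. It also gives $J=\frac12\mathbb E(Y^2-f^2)\le\frac12$. None of this uses the law of $X$. □

Write $\omega=(w,\omega')$, $X=(X_1,X')$ and $z=s+iy\in\mathbb C$. Define

$$U(z)=\int e^{-(z-w)^2/2}e^{i\omega'\cdot X'}d\sigma(\omega),\qquad H(z)=\frac{e^{-2y^2}}{\pi\lambda}\,\mathbb E|U(z)|^2 .$$

Then $\mathbb E[U(w)e^{-i\omega'\cdot X'}]=\lambda\eta(\omega)$, and $U=\lambda\eta$ when $k=1$. Also,

$$H(z)\le\frac{A(s)^2e^{-y^2}}{\pi\lambda},\qquad A(s):=\int e^{-(s-w)^2/2}d|\sigma|(\omega). \tag{3}$$

Integrals involving $H$ are with respect to $ds\,dy$ unless stated otherwise.

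We use Bargmann's reproducing formula, after multiplication by $e^{-z^2/2}$. If $F$ is entire and $\|F\|_*^2:=\frac1\pi\int|F|^2e^{-2y^2}ds\,dy$ is finite, then for real $w$,

$$F(w)=\frac1\pi\int F(z)\,\overline{e^{-(z-w)^2/2}}\,e^{-2y^2}\,ds\,dy. \tag{4}$$

**Lemma 2.** *Let μ be δ-stationary. Let $\psi(z)=\exp(q_0+q_1z-q_2z^2)$ have real coefficients with $0\le q_2\le\frac14$, and regard it as the function $\psi(w)$ on $\mathbb R^k$. Then*

$$\int\psi\,d|\mu|+\int(\operatorname{Re}\psi)H=\operatorname{Re}\int\psi\eta\,d\bar\nu+E_1, \tag{5}$$

$$\int\psi'\,d|\mu|+\int2y(\operatorname{Im}\psi)H=\operatorname{Re}\int\partial_1(\psi\eta)\,d\bar\nu+E_2, \tag{6}$$

*where $|E_1|,|E_2|\le\delta\int(\psi+|\psi'|)\,d|\mu|$. Furthermore, $\int H=\mathbb E(Y-f)^2/\lambda$.*

*Proof.* Since σ has compact support, $\psi U$ and $(\psi U)'$ have finite norm $\|\cdot\|_*$, uniformly in $X'$. Apply (4) to each, integrate against $e^{-i\omega'\cdot X'}d\bar\sigma(\omega)$, and take expectations. For $(\psi U)'$, integrate by parts using $\partial_z\bar U=0$ and $\partial_ze^{-2y^2}=2iye^{-2y^2}$. The results are

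$$\int\psi H=\int\psi\eta\,d\bar\sigma,\qquad-2i\int y\psi H=\int\partial_1(\psi\eta)\,d\bar\sigma .$$

Taking real parts and using δ-stationarity gives (5) and (6). The first equation with $\psi=1$ gives the last claim. □

Let ρ be the measure on $\mathbb R$ obtained by adding the $w$-marginal of $|\mu|$ to the $s$-marginal of $H$. For integers $m$, put

$$g(m)=\log\frac{\rho([m,m+1))}{\lambda}.$$

We work under the following condition, in which $L$ is large:

$$\mu\text{ is }L^{-2}\text{-stationary},\qquad\|\nu\|+\rho(\mathbb R)\le\lambda e^{L^2/2}. \tag{A}$$

With $W=\max\{\mathcal B(f),B\}$, condition (A) and (3) imply

$$g\le L^2/2,\qquad g(m)\le L^2-(m-W)^2\quad\text{for }m>W. \tag{7}$$

### 7.2 The decay rate at a touching point

The next lemma makes the relation $t\ell=2\pi$ rigorous. It drives both the upper and the lower bound.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$, and assume (A) with $L\ge L_0(\varepsilon)$. Let $\ell\in[\varepsilon L,L]$ and $t\in[1/L,1/(\varepsilon L)]$. Let $m_0\ge B+\varepsilon L^3$ be an integer such that $g(m_0)\ge-L$ and*

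$$g(m)\le g(m_0)-t(m-m_0)\quad\text{for all }m\in\mathbb Z. \tag{8}$$

*Then neither of the following can hold:*

*(a) $g(m_0)\le\ell^2/2$ and $t\ell\le2\pi-\varepsilon$.*

*(b) $k=1$, $|\eta|\le1$ on $\mathbb R$, $g(m_0)=\ell^2/2$, and $2\pi+\varepsilon\le t\ell\le3\pi$.*

*Proof.* Assume (a) or (b). All constants and rates below depend only on ε. Put $M=\lambda e^{g(m_0)}$, $r=s-m_0$, and

$$\Psi(z)=\exp\Big(t(z-m_0)-\frac{(z-m_0)^2}{2L^3}\Big)=\Psi(s)\,e^{y^2/(2L^3)}\,e^{iy(t-r/L^3)} .$$

Let $Z=\int\Psi\,d\rho$. By (8), a unit interval at offset $r$ contributes at most $CMe^{-r^2/(4L^3)}$ to $Z$. Hence

$$\frac M2\le Z\le CL^{3/2}M,\qquad\int_{|r|>L^{7/4}}(1+|r|)\Psi\,d\rho\le Me^{-c\sqrt L}. \tag{9}$$

*Step 1: locating the mass of $H$.* We first show that $\int\Psi A^2\,ds\le M^2e^{O(L)}$. By (8), μ contributes at most $CMe^{-tr}$ to $A(s)$, and $\int e^{-tr-r^2/(2L^3)}dr\le e^{O(L)}$. The measure ν contributes at most $Me^{L^2}e^{-(s-B)_+^2/2}$. The square of this bound has Ψ-weighted integral at most $M^2$, as one sees by splitting at $r=-\varepsilon L^3/2$.

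Now define

$$N(y)=e^{2y^2}\int|\Psi(s+iy)|\,H(s+iy)\,ds .$$

The entire function $U\Psi^{1/2}$ has Gaussian decay on horizontal strips. By Plancherel's theorem, $N$ is the two-sided Laplace transform of a positive measure, so $\log N$ is convex. From (3) and $M/\lambda\le e^{\ell^2/2}$,

$$\log\frac{N(y)}M\le\frac{\ell^2}2+(1+L^{-3})y^2+O(L). \tag{10}$$

Since $\int_{\ell/2}^{\ell/2+1}e^{-2y^2}N(y)\,dy\le2Z$, some $y_1\in[\ell/2,\ell/2+1]$ satisfies $\log(N(y_1)/M)\le\ell^2/2+O(L)$. Thus the inequality

$$\log\frac{N(y)}M\le2\ell y-\frac{\ell^2}2+O(L) \tag{11}$$

holds at $y_1$ and, by (10), at ℓ. By convexity it holds between them. In case (b), $N(0)\le\lambda\int\Psi\,ds\le Me^{-\ell^2/2+O(L)}$, so (11) holds on all of $[0,\ell]$. Negative $y$ are treated in the same way. We conclude that

$$e^{-2y^2}N(y)\le M\exp\big(-2(|y|-\ell/2)^2+O(L)\big)$$

for $\ell/2+1\le|y|\le\ell$ in case (a), and for all $|y|\le\ell$ in case (b). For $|y|\ge\ell$, (10) gives $e^{-2y^2}N(y)\le Me^{-y^2/3+O(L)}$.

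Let $Q$ be the part of $\{|r|\le L^{7/4}\}$ on which

- $|y|\le\ell/2+L^{3/4}$, in case (a);
- $\big||y|-\ell/2\big|\le L^{3/4}$, in case (b).

The preceding bounds and (9) give $\int_{\mathbb C\setminus Q}(1+|y|)|\Psi|H=o(Z/L)$.

*Step 2: applying the identities.* Put $Z_\mu=\int\Psi\,d|\mu|$, $Z_H=\int_Q|\Psi|H$, and $\theta=|y|(t-r/L^3)$. For $|r|\le L^{7/4}$ we have $t-r/L^3=(1+o(1))t$. On $Q$ we also have $|\Psi(z)|=(1+o(1))\Psi(s)$. Therefore $Z_\mu+Z_H=(1+o(1))Z$.

Apply Lemma 2 with $\psi=\Psi$. The errors $E_1,E_2$ are $O(Z/L^2)$. On the support of ν, both Ψ and $|\Psi'|$ are at most $e^{-cL^3}$, while $|\eta|,|\partial_1\eta|\le e^{L^2/2}$ and $\|\nu\|\le Me^{L^2}$. The terms involving ν are therefore $o(Z/L)$. We obtain

$$Z_\mu+\int_Q\cos\theta\,|\Psi|H=o(Z/L), \tag{12}$$

$$tZ_\mu+\int_Q2|y|\sin\theta\,|\Psi|H=o(Z/L). \tag{13}$$

In case (a), $0\le\theta\le\pi-\varepsilon/3$ on $Q$, and there $t\cos\theta+2|y|\sin\theta\ge t/2$. This is immediate when $\theta\le\pi/3$. Otherwise $|y|\ge1/t\ge\varepsilon L$, and the second term is at least $cL$. Adding $t$ times (12) to (13) gives $tZ/3\le o(Z/L)$, which contradicts $t\ge1/L$.

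In case (b), $\theta=t\ell/2+o(1)\in[\pi+\varepsilon/3,5\pi/3]$ on $Q$, so $2|y|\sin\theta\le-cL$ there. Equation (12) gives $Z_\mu\le Z_H+o(Z)$, and hence $Z_H\ge Z/3$. Then (13) gives $cLZ/3\le tZ+o(Z/L)$, again a contradiction. □

### 7.3 Proof of Theorem 1

**Lemma 4.** *If (A) holds and $L$ is large enough in terms of ε, then $\mathcal B(f)\le B+(1+\varepsilon)L^3/(6\pi)$.*

*Proof.* We may assume $W=\mathcal B(f)>B+2L$. Condition (A) is invariant under rotations, so we may also assume that $(W,0)$ is an atom of μ. At this atom $|\eta|\ge1/2$. Frequencies with $w<W-2L$ contribute at most $e^{L^2/2-2L^2}\le1/4$ to η there. Hence $|\mu|\{W-2L\le w\le W\}\ge\lambda/4$, and some integer $m_*\in[W-2L-1,W]$ has $g(m_*)\ge-L/2$.

Fix $\alpha\in(0,1)$ and put $\kappa=2\pi-\alpha$. Let $\ell(s)$ be $(L^3-3\kappa s)^{1/3}$ clipped to the interval $[\alpha L,L]$. Define the barrier

$$h(s)=\frac{L^2}2-\int_0^s\frac{\kappa}{\ell(s')}\,ds' .$$

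It is concave and strictly decreasing, and maps $\mathbb R$ onto $\mathbb R$. It equals $\ell(s)^2/2$ where no clipping occurs, and $h(s)\le\ell(s)^2/2$ for all $s\ge0$. For large $L$,

$$h(s)\ge-L\quad\Longrightarrow\quad s\le\frac{L^3}{3\kappa}+\alpha L^3. \tag{14}$$

Let $\tau=\max\{m-h^{-1}(g(m)):m\le W+2L\}$. Since $g\le h(0)$, the maximum is attained at some $m_0\ge\tau$. Thus $g(m)\le h(m-\tau)$ for $m\le W+2L$, with equality at $m_0$.

We have $h(m_*-\tau)\ge-L/2$ and $|h'|\le\kappa/(\alpha L)$. Hence $h(s-\tau)\ge-L$ for all $s\le W+2L$. Together with (7) and the bound on $h'$, this shows that $g(m)\le h(m-\tau)$ also holds for $m>W+2L$.

By concavity, (8) holds with $\ell=\ell(m_0-\tau)$ and $t=\kappa/\ell$. Moreover, $-L\le g(m_0)\le\ell^2/2$. Lemma 3(a), with parameter $\alpha/7$, forces $m_0<B+\alpha L^3$. Applying (14) at $s=W-\tau$ gives

$$W\le B+\frac{L^3}{3(2\pi-\alpha)}+2\alpha L^3 .$$

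Choosing α small proves the lemma. □

At a stationary point, $\rho(\mathbb R)=\|\mu\|+\mathbb E(Y-f)^2/\lambda\le2J/\lambda$. So (A) holds with $e^{L^2/2}=3\max\{J,\lambda\}/\lambda^2\ge3/\lambda$. Theorem 1 follows from Lemma 4 and $2^{3/2}/(6\pi)=\sqrt2/(3\pi)$. □

### 7.4 Proof of Theorem 2

Constants in this section may depend on $p$ and on the parameter α introduced below.

*Step 1: existence and reduction to one dimension.* Take $k=1$, and minimize $\frac12\mathbb E(Y-f)^2+\lambda\|\mu\|$ over all finite measures μ for which $f$ is real. A minimizer exists by weak-* compactness and lower semicontinuity. Comparison with ν shows that the minimum is at most λ.

Perturbing by one neuron gives $|\eta|\le1$, and rescaling μ gives $\int\eta\,d\bar\mu=\|\mu\|$. So μ is concentrated on $\{|\eta|=1\}$. This set is finite because $|\eta|^2$ is real-analytic and vanishes at infinity. The minimizer is therefore a finite network $f_\lambda$.

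Regarded as a function on $\mathbb R^k$, this network has $|\eta(\omega)|=|\eta(w)|e^{-|\omega'|^2/2}\le1$. Expanding the square gives

$$J(\tilde f)\ge J(f_\lambda)+\tfrac12\mathbb E(\tilde f-f_\lambda)^2$$

for every network $\tilde f$. This proves optimality and uniqueness in every dimension. Uniqueness also shows that $f_\lambda$ is odd.

Theorem 1 supplies the upper bound, and from now on $k=1$. Define $L$ by $\lambda e^{L^2/2}=3$. Then (A) holds and $W\le L^3/2$ for small λ. We must prove that $W\ge(1-o(1))L^3/(6\pi)$.

The entire function $u=i\eta$ is odd, and it is real with $|u|\le1$ on $\mathbb R$. It satisfies $|u(s+iy)|\le e^{(L^2+y^2)/2}$. The three-lines theorem gives

$$|u(s+iy)|\le e^{\Gamma(y)},\qquad\Gamma(y)=\begin{cases}L|y|,&|y|\le L,\\(L^2+y^2)/2,&|y|>L.\end{cases} \tag{15}$$

Consequently,

$$H(z)\le e^{-2(|y|-L/2)^2}\ \text{ for }|y|\le L,\qquad H(z)\le e^{-y^2/2}\ \text{ for }|y|>L. \tag{16}$$

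Here $d\nu=\operatorname{sign}(\xi)p(|\xi|)\,d\xi/(2i)$. Subtracting $t$ times (5) from (6), with $\psi=e^{tz}$ and $\delta=0$, gives

$$\int e^{ts}\big(2y\sin ty-t\cos ty\big)H=T(t):=\int_0^1\sinh(t\xi)\,u'(\xi)\,p(\xi)\,d\xi . \tag{17}$$

*Step 2: $T(t)\ge c/L^2$ for $1/L\le t\le10/L$.* Put $D(v)=\int_0^1(1-v)p$. Let $v$ be entire and odd, and real with $|v|\le1$ on $\mathbb R$. By (4) and $\|U\|_*^2=\mathbb E(Y-f_\lambda)^2\le2\lambda$,

$$1-D(v)-\|\mu\|\le\Big|\int v\,d\bar\sigma\Big|\le\sqrt{2\lambda}\,\|v\|_* .$$

Equation (5) with $\psi=1$ gives $1-D(u)\ge\|\mu\|$. Therefore

$$D(u)\le D(v)+\sqrt{2\lambda}\,\|v\|_*. \tag{18}$$

We use (18) to show that nearly all of $D(u)$ comes from a neighborhood of zero. Since $p$ is Lipschitz and $p(0)\ge1$, there is $\xi_0\in(0,\frac12)$ such that $p+\xi p'\ge p/2$ almost everywhere on $[0,2\xi_0]$. Write $D=D(u)$ and $D_{\rm far}=\int_{2\xi_0}^1(1-u)p$.

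Let $\beta=L^{1/4}$. Fix an even Schwartz probability density φ whose Fourier transform is supported in $[-1,1]$. Let $\chi_-,\chi_0,\chi_+$ be the convolutions of $\beta\varphi(\beta\,\cdot)$ with the indicators of $[-2,-\xi_0]$, $[-\xi_0,\xi_0]$ and $[\xi_0,2]$. On $\mathbb R$ they are nonnegative with sum at most 1. Each has $L^2$-norm at most $2e^{\beta|y|}$ on $\mathbb R+iy$. Set

$$\zeta=u\chi_0+\chi_+-\chi_-,\qquad\vartheta=1-2\beta/L,\qquad v(z)=\zeta(\vartheta z).$$

Then $v$ is admissible in (18). Convexity of Γ gives $\Gamma(\vartheta y)\le\vartheta\Gamma(y)\le\Gamma(y)-2\beta|y|$, so

$$\lambda\|v\|_*^2\le C\lambda\int e^{2\Gamma(y)-2\beta|y|-2y^2}dy\le C\lambda e^{(L-\beta)^2/2}\le e^{-L}.$$

Because $p$ is nonincreasing, a change of variables gives $D(v)\le D(\zeta)/\vartheta$. On $[0,1]$ we have $1-\zeta=(1-u)\chi_0+O(L^{-10})$, and on $[2\xi_0,1]$ we have $\chi_0\le\frac12$. Thus (18) yields $\vartheta D\le D-D_{\rm far}/2+O(L^{-10})$, that is,

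$$D_{\rm far}\le4L^{-3/4}D+O(L^{-10}).$$

By (15) and Cauchy's estimate, $|u'|\le eL$ on $\mathbb R$. Since $u(0)=0$, this gives $D\ge c/L$.

Integration by parts gives $T(t)=\int_0^1(1-u)(p\sinh t\xi)'\,d\xi$. Since $p'\le0$,

$$(p\sinh t\xi)'\ge t\cosh(t\xi)\,(p+\xi p').$$

Where $p\ge L^{-4/3}$, we have $|p'|\le C\sqrt p\le CL^{2/3}p$. On the remaining interval, $\int|p'|\le L^{-4/3}$. Hence, for large $L$,

$$\frac{T(t)}t\ge\frac{D-D_{\rm far}}2-CL^{2/3}D_{\rm far}-4L^{-4/3}\ge\frac cL .$$

*Step 3: the spectrum reaches distance $cL^3$.* For $0<t\le1$ define

$$\Lambda(t)=\max_{m\in\mathbb Z}\,(g(m)+tm),$$

and let $m(t)$ be the largest maximizer. These exist by (7). Comparing the maxima at two values of $t$ shows that $m(t)$ is nondecreasing and $g(m(t))$ is nonincreasing. On compact intervals, Λ is piecewise affine with slope $m(t)$.

Fix $\alpha\in(0,\frac1{10})$, and put

$$t_0=\frac{2\pi+\alpha}L,\quad t_1=\frac{2\pi+2\alpha}L,\quad t_2=\frac1{\alpha L},\quad\gamma=10^{-6}\alpha^3 .$$

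We claim that $m(t_1)\ge\gamma L^3$ for large $L$. Suppose otherwise. Then $\rho([m,m+1))\le3e^{t_1(\gamma L^3-m)}$ for all $m$. Put $s_1=10\gamma L^3/\alpha$, and split the left side of (17), at $t=t_0$, into three parts.

- On $s>s_1$, the last bound gives $\int_{s>s_1}e^{t_0s}d\rho\le e^{-\gamma L^2}$. This controls the part with $|y|\le L^2$. The part with $|y|>L^2$ is at most $e^{-L^4/2}$ by (3) and $W\le L^3$.
- On $s\le s_1$ and $\big||y|-L/2\big|>\alpha L/50$, (16) bounds the contribution by $CL^2\exp(80\gamma L^2/\alpha-\alpha^2L^2/1250)\le e^{-cL^2}$.
- On the rest, $t_0|y|\in[\pi+\alpha/4,\pi+\alpha]$ and $|y|\ge L/3$, so the integrand is nonpositive.

Thus $T(t_0)\le e^{-cL^2}$, contrary to Step 2.

*Step 4: the exact constant.* We claim that

$$2t^2g(m(t))\le(2\pi+3\alpha)^2\qquad\text{for }t_1\le t\le t_2. \tag{19}$$

The inequality is strict at $t_1$, because $g\le L^2/2$. Its left side is piecewise continuous and jumps only downward. If (19) failed, equality would therefore hold at some $t\in[t_1,t_2]$. At that $t$, the number $\ell=(2\pi+3\alpha)/t$ satisfies $g(m(t))=\ell^2/2$ and lies in $[\alpha L,L]$. Also, $m_0=m(t)\ge\gamma L^3$ satisfies (8). This contradicts Lemma 3(b) with parameter $\gamma/2$, and proves (19).

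Almost everywhere, $(\Lambda(t)/t)'=-g(m(t))/t^2$. Integrating and using (19),

$$\frac{\Lambda(t_2)}{t_2}\ge\frac{\Lambda(t_1)}{t_1}-\frac{(2\pi+3\alpha)^2}{6t_1^3}. \tag{20}$$

By (7), $\Lambda(t_2)\le L^2/2+t_2(W+2L)$.

To bound $\Lambda(t_1)$, note that $\rho(\mathbb R)\ge\|\mu\|+\mathbb E(Y-f_\lambda)^2\ge c$, since $|f_\lambda|\le\|\mu\|$ and $Y\ne0$. The measure ρ is even, and by (7) its mass beyond $L^3$ tends to zero. So some integer $m\in[0,L^3]$ has $\rho([m,m+1))\ge cL^{-3}$. This gives $\Lambda(t_1)\ge L^2/2-O(\log L)$.

Substituting both bounds into (20),

$$\liminf_{\lambda\to0}\frac W{L^3}\ge\frac1{2(2\pi+2\alpha)}-\frac{(2\pi+3\alpha)^2}{6(2\pi+2\alpha)^3}-\frac\alpha2 .$$

As $\alpha\to0$, the right side tends to $\frac1{4\pi}-\frac1{12\pi}=\frac1{6\pi}$. Since $B\le1$, it follows that $W=\mathcal B(f_\lambda)$ for small λ, and the theorem is proved. □

### 7.5 Proof of Theorem 3

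Let $\mathbb E_n$ denote the empirical average, and put

$$\Delta(R)=\sup_{|\xi|\le2R}\max\Big\{\big|(\mathbb E_n-\mathbb E)e^{i\xi\cdot X}\big|,\ \big|(\mathbb E_n-\mathbb E)Xe^{i\xi\cdot X}\big|\Big\}.$$

For $R\ge2$ and $n\ge k$, we claim that with probability at least $1-2/n$,

$$\Delta(R)\le C'\sqrt{k\log(nR)/n}. \tag{21}$$

For fixed ξ and a unit vector $v$, the real and imaginary parts of $e^{i\xi\cdot X}$ and $(v\cdot X)e^{i\xi\cdot X}$ are subgaussian with an absolute constant. Take a union bound over a $\frac12$-net of unit vectors and an $n^{-3}$-net of frequencies. This proves (21) on the net with probability at least $1-1/n$. By Markov's inequality, $\mathbb E_n|X|^2\le n^2$ with probability at least $1-1/n$. On that event, passing from the net to all frequencies costs $O(1/n)$. This proves the claim.

Assume (21) for $R=\Omega$ and $R=B_\lambda$, and consider a stationary point of $J_n$ with $\mathcal B(f)\le\Omega$. For small λ, Lemma 1 gives $\|\nu\|+\|\mu\|\le1/\lambda$ and $\mathbb E_n(Y-f)^2\le1$. At every atom of μ, the empirical and population versions of η and $\nabla\eta$ differ by at most $\Delta(\Omega)/\lambda^2$. The empirical and population squared errors differ by at most the same amount.

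Define $L$ by $e^{L^2/2}=3/\lambda^2$. If $C$ is large enough, the sample size condition gives $\Delta(\Omega)/\lambda^2\le L^{-2}$. Hence μ is $L^{-2}$-stationary for the population objective, and $\|\nu\|+\rho(\mathbb R)\le3/\lambda$. This is condition (A), so Lemma 4 with parameter $\varepsilon/2$ gives $\mathcal B(f)\le B_\lambda$ for small λ.

Finally, σ is then supported in the ball of radius $B_\lambda$. The two squared errors therefore differ by at most $\Delta(B_\lambda)/\lambda^2$, and (21) gives the stated bound. □
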